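# Saddle-Point Twisting and the Optimal Cost of Conditional Sampling in Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Twisted sequential Monte Carlo turns an unconditional diffusion model into a conditional sampler that is exact in the limit of many particles. We ask how much computation is really needed when the denoiser is $L$-Lipschitz. Let $k$ be the number of observed coordinates, and let $R$ be the scale of the prior relative to the observation noise. We introduce a *saddle-point twisting function* whose importance weights lie in $[(3R)^{-Lk},1]$, for every observation and in every dimension. Hence $(3R)^{Lk}$ trajectories suffice on average for an exact sample, however unlikely the observation is. A discretized variant tolerates inverse-polynomial denoiser error. The exponent is optimal: for $L\ge2$, every algorithm with such a denoiser needs $R^{Lk-O(1)}$ calls. For every $L>1$ it needs $R^{k/2-O(1)}$ calls, although $L=1$ is the tractable log-concave case. Finally, if one-way functions exist, inpainting remains intractable for typical observations when $L=1+1/\mathrm{poly}(d)$ and the true denoiser can be evaluated efficiently everywhere.

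## 1 Introduction

A generative model is often used to produce outputs that it would almost never produce unaided. Given a prior $p(x)$ and a likelihood $p(y\mid x)$, one wants samples from $p(x\mid y)$ even when $y$ is very unlikely.

In motif scaffolding, for instance, $y$ fixes a small functional part of a large protein. A new motif may lie far in the tail of the model.

Wu et al. [1] proposed the Twisted Diffusion Sampler (TDS) for such problems. TDS guides particles with an approximate likelihood, called a twisting function, and corrects the approximation with weights. They prove convergence as the number of particles grows, under conditions that they relate to smoothness of the denoiser. They leave open how many particles are needed and how the twisting function should be chosen. Their baseline, importance sampling from the prior, costs the exponential of a KL divergence [2], which is unbounded as $y$ varies.

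This paper shows that a Lipschitz denoiser removes the dependence of the number of particles on $y$, and it identifies the cost that remains. The idea is to twist with the conditional Chernoff bound on the likelihood. This bound is a minimum of martingales. Its downward drift depends only on the Jacobian of the denoiser, and not on the distance between the current prediction and $y$.

Our contributions are as follows.

1. We construct a twisting function whose weights are bounded uniformly in the observation and the dimension (Theorem 1).
2. We give a discrete sampler with the same cost that uses an inexact denoiser and no backpropagation (Theorem 2).
3. We prove a lower bound for all algorithms. It matches for $L\ge2$, and its exponent stays bounded away from zero as $L\downarrow1$ (Theorem 3).
4. We prove cryptographic hardness for almost nonexpansive, efficiently computable denoisers (Theorem 4).

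## 2 Background: Diffusion models and twisting

**Diffusion models.** Let $X\sim p$ on $\mathbb R^d$ have a finite Laplace transform. For $\theta\in\mathbb R^d$ and $s\ge0$, define the *tilt*
$$p_{\theta,s}(dx)=e^{\theta\cdot x-s|x|^2/2-\Lambda(\theta,s)}\,p(dx),$$
where $\Lambda$ is the log-normalizer. Its mean is $m=\nabla\Lambda$ and its covariance is $\Sigma=\nabla^2\Lambda$.

The law of $X$ given $X+\mathcal N(0,tI)=x$ is $p_{x/t,1/t}$. So the denoiser is $\hat x(x,t)=m(x/t,1/t)$, and its Jacobian is $\Sigma/t$. The case $s=0$ is the limit of infinite noise. In these coordinates the generative process is stochastic localization [3, 4]:
$$d\theta_s=m(\theta_s,s)\,ds+dW_s. \tag{1}$$
Started at $\theta_0$, it has the law of $\theta_0+sX+B_s$, where $X\sim p_{\theta_0,0}$ and $B$ is an independent Brownian motion.

**Lipschitz denoisers.** For $L,R\ge1$, let $\mathcal P(L,R)$ be the class of priors with
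$$\Sigma(\theta,s)\preceq b(s)I\quad\text{for all }\theta,s,\qquad b(s):=\min\{R^2,\;L/s\}.$$
The bound $L/s$ says that $\hat x(\cdot,t)$ is $L$-Lipschitz for every $t$. The bound $R^2$ holds, for example, if $p$ is supported in a ball of radius $R$. When $L=1$ the prior is log-concave. When $L>1$ it can have $2^d$ modes. The class is closed under tilting.

A *$\delta$-accurate denoiser* is a measurable function $\hat m$ with $|\hat m(\theta,s)-m(\theta,s)|\le\delta\sqrt{b(s)}$ for all $\theta$ and $s$.

**Conditioning.** We measure length in units of the observation noise, and take
$$\ell(x)=\exp(-|Ax-y|^2/2),\qquad A\in\mathbb R^{k\times d},\quad\|A\|\le1.$$
In inpainting, $A$ selects $k$ coordinates. We call these the *motif* and the others the *scaffold*.

**Twisting.** The optimal twisting function is $\int\ell\,dp_{\theta,s}$. TDS replaces it by a plug-in approximation such as $\ell(m(\theta,s))$. It adds the gradient of the logarithm of this approximation to the drift in (1), and then reweights.

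## 3 Saddle-point twisting: Bounded weights for diffusion model conditionals

We first define the twisting function and bound its weights. We then derive a discrete sampler, and finally treat other conditioning criteria.

### 3.1 The twisting function

For every $\lambda\in\mathbb R^k$ we have $\ell(x)\le\exp(\lambda\cdot(Ax-y)+|\lambda|^2/2)$. Taking conditional expectations and optimizing gives
$$H_s(\theta):=\min_\lambda\exp\Big(\Lambda(\theta+A^\top\lambda,s)-\Lambda(\theta,s)-\lambda\cdot y+\tfrac12|\lambda|^2\Big).$$
The exponent is strongly convex in $\lambda$. Its minimizer $\lambda(\theta,s)$ solves the $k$-dimensional equation
$$\lambda=y-A\,m(\theta+A^\top\lambda,s).$$
The twisted proposal is
$$d\theta_s=m\big(\theta_s+A^\top\lambda(\theta_s,s),\,s\big)\,ds+dW_s,\qquad\theta_0=0. \tag{2}$$
Guidance therefore shifts the *input* of the denoiser. With $\Sigma$ evaluated at the shifted input, the weight is
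$$w=\exp\Big(-\int_0^\infty\kappa_s\,ds\Big),\qquad \kappa_s=\tfrac12\operatorname{tr}\big[(I+A\Sigma A^\top)^{-1}A\Sigma^2A^\top\big]. \tag{3}$$

**Theorem 1.** *Let $p\in\mathcal P(L,R)$ and $y\in\mathbb R^k$. Under (2), $\theta_s/s$ converges almost surely to a limit $X$, and for every bounded $f$,*
$$\mathbb E[w f(X)]=\frac1{H_0(0)}\int f\ell\,dp.$$
*Moreover, almost surely,*
$$1\ \ge\ w\ \ge\ \big(e^k\det(I+R^2AA^\top)\big)^{-L/2}\ \ge\ (3R)^{-Lk}.$$
*Hence accepting $X$ with probability $w$ gives an exact posterior sample after at most $(3R)^{Lk}$ trajectories in expectation.*

Appendix A.1 gives the proof. For a Gaussian prior, $\kappa_s$ is deterministic and a single trajectory is already exact.

Taking $f=1$ shows that the Chernoff bound $H_0(0)$ is tight up to a factor that is independent of $y$ and $d$. At $y=A\,\mathbb E_pX$ we have $H_0(0)=1$, so
$$\mathbb E_p\exp\big(-|A(X-\mathbb E_pX)|^2/2\big)\ge(3R)^{-Lk}. \tag{4}$$

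### 3.2 A sampler with finitely many inexact denoiser calls

The acceptance probability in Theorem 1 is $\int\ell\,dp/H_0(0)$. The same probability is obtained by solving for $\lambda$ only once, at $s=0$. That version is easier to discretize.

As in [1], the last generative step adds Gaussian noise. We write its variance as $t_0\in(0,1]$. The model is then $p^0=p*\mathcal N(0,t_0I)$, and the target is $\pi\propto\ell\,p^0$. This also covers exact inpainting of such a model, because part of the final noise can be moved into the likelihood.

> **Algorithm 1: Saddle-point sampler** (step parameter $\eta$)
>
> 1. Using $\hat m(\cdot,0)$ for gradients, run gradient descent on
> $$F(\lambda)=\Lambda(A^\top\lambda,0)+\tfrac{t_0}2|A^\top\lambda|^2-\lambda\cdot y+\tfrac12|\lambda|^2.$$
> 2. Set $\theta\leftarrow A^\top\lambda$ and $s\leftarrow0$.
> 3. While $s<1/t_0$, let $h=\min\{\eta/b(s),\,1/t_0-s\}$, then set $\theta\leftarrow\theta+h\,\hat m(\theta,s)+\mathcal N(0,hI)$ and $s\leftarrow s+h$.
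> 4. Let $x=t_0\theta$. Return $x$ with probability $\exp(-|Ax-y+\lambda|^2/2)$. Otherwise go to step 2.

**Theorem 2** (Informal). *With a denoiser of inverse-polynomial accuracy, Algorithm 1 samples $\pi$ to total variation error $\varepsilon$. It uses at most $6(3R)^{Lk}$ trajectories in expectation, each of polynomial length.*

Appendix A.2 contains the full statement and proof. The only cost that depends on $y$ is that of step 1, which grows at most doubly logarithmically in $1/\int\ell\,dp^0$.

### 3.3 Degrees of freedom, other likelihoods and few expanding directions

We state these extensions for the exact model.

**Degrees of freedom.** Following [1], let $\ell=\sum_jc_j\ell_j$ average over placements and rotations of a motif. Choose $j$ with probability proportional to $c_jH^j_0(0)$, run (2) for $\ell_j$, and accept with probability $w$. By Theorem 1 the accepted sample has law proportional to $\ell p$. Each placement needs one initial saddle point, but the bound on the number of trajectories is unchanged.

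**Log-concave likelihoods.** Let $\ell=e^{-U(Ax)}$, where $U$ is convex with 1-Lipschitz gradient and convex conjugate $U^*$. Let $\lambda$ minimize $\Lambda(A^\top\lambda,0)+U^*(-\lambda)$. Then $\lambda=-\nabla U(\bar u)$, where $\bar u=Am(A^\top\lambda,0)$. Draw $x\sim p_{A^\top\lambda,0}$ and accept it with probability
$$\exp\big(-U(Ax)+U(\bar u)+\nabla U(\bar u)\cdot(Ax-\bar u)\big)\in\big[e^{-|Ax-\bar u|^2/2},\,1\big].$$
The accepted sample is exact. By (4) for the tilted prior, the acceptance probability is at least $(3R)^{-Lk}$.

**Few expanding directions.** Suppose the $i$-th largest eigenvalue of the denoiser's Jacobian never exceeds $L_i\in[1,L]$. Then $w\ge(eR\sqrt L)^{-(L_1+\dots+L_k)}$, as shown in Appendix A.1.

## 4 Related work

**Guarantees for twisted samplers.** Strasman et al. [5] give non-asymptotic bounds for SMC-guided diffusions, with constants that depend on the guidance potentials. Golowich et al. [6] bound the number of particles by divergences between the exact and twisted intermediate targets. To our knowledge, Theorem 1 is the first bound that holds uniformly over observations for all priors with Lipschitz denoisers.

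**Tilting diffusion models.** Isotropic quadratic and linear tilts can be implemented by shifting the denoiser's input [7, 8, 9], and Algorithm 1 uses this fact. Moitra, Risteski and Rohatgi [8, 10] combine linear tilts to handle low-rank *convex* rewards. A Gaussian log-likelihood is concave. For that case, [8] proves hardness at rank one with exponentially large entries, and leaves polynomially bounded entries open. Theorem 2 gives polynomial time for fixed rank and fixed $L$. Xun, Gupta and Price [11] give polynomial-time posterior sampling for log-concave and locally log-concave priors.

**Hardness.** Gupta et al. [12] prove hardness of inpainting from one-way functions, for scores that are accurate in mean square. Bruna and Han [7] prove worst-case hardness through Ising models. Theorem 4 follows the plan of the reduction in [12]. Its new feature is a denoiser that is almost nonexpansive and can be evaluated at every input.

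**Techniques.** Saddle-point tilting goes back to Daniels [13], and state-dependent tilts for rare events were developed by Dupuis and Wang [14]. Uniform covariance bounds along localization are central to the work of Chen and Eldan [15]. Eldan [16] uses localization to obtain log-determinant bounds for mean-field approximations. Our lower bound hides a cap of a ball, a standard device in convex geometry, and uses Stein's harmonic prior [17].

## 5 Matching lower bounds for inpainting

We now ask whether resampling, backtracking or any other use of the denoiser can do better. Define
$$\gamma(L)=\max\big\{\tfrac12,\ \min\{L,\,2L-2\}\big\}.$$
Thus $\gamma(L)=L$ for $L\ge2$, and $\gamma(L)\ge2L/5$ for all $L>1$.

**Theorem 3.** *Fix $L>1$ and $k\ge7$. For all sufficiently large $R$ there is a dimension $d=O(\log R)$ with the following property. Let $A$ select $k$ coordinates, let $y=0$, and let $\delta,t_0\in(0,1]$. Suppose a randomized algorithm samples $\pi$ to total variation error $1/4$, for every $p\in\mathcal P(L,R)$ and every $\delta$-accurate denoiser. Then on some instance its expected number of denoiser calls is at least*
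$$\delta^2R^{\gamma(L)k-3}.$$

Take $\delta=1/R$, and fix $L\ge2$, $k$ and $t_0$. In these dimensions, Theorems 2 and 3 place the optimal cost between $R^{Lk-5}$ and $R^{Lk+o(1)}$.

At $L=1$ the posterior is log-concave, so methods that are polynomial in $k$ apply. Theorem 3 shows that any fixed expansion, however small, forces the exponent up to about $k/2$.

The proof, in Appendix B, uses the fact that one noise level is applied to all coordinates. We make the scaffold much wider than the motif, and change the law of the motif only when the scaffold lies in a hidden cap. A low-noise call resolves the motif but sees only a small region of scaffolds. A high-noise call sees many scaffolds but cannot resolve the motif.

## 6 Case study: Typical observations and a computable denoiser

Theorem 3 uses a rare observation and treats the denoiser as a black box. Neither feature is needed for intractability.

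**Theorem 4.** *Assume that one-way functions exist, and fix $c>0$. There are priors $p\in\mathcal P(1+d^{-c},\mathrm{poly}(d))$, with $d\to\infty$, and inpainting masks such that:*

1. *At every input, a $\delta$-accurate denoiser value can be computed with high probability in $\mathrm{poly}(d,1/\delta)$ real operations.*
2. *No randomized polynomial-time algorithm samples $\pi$ with expected total variation error at most $1/2$, when $y$ is drawn from the model.*

Appendix C gives the proof.

## 7 Discussion

With a Lipschitz denoiser, the worst-case number of trajectories is governed by the size of the motif and by $L$. The rarity of the observation and the dimension of the scaffold do not enter the bound, and for $L\ge2$ its exponent cannot be improved by more than an additive constant.

There are three limitations. For $1<L<2$ we determine the leading exponent only within a factor of $5/2$. Our assumptions hold uniformly over inputs, including those far from the training data, which is more than score matching guarantees. Finally, the bounds are exponential in $k$. Theorems 3 and 4 show that smoothness alone cannot explain why a few particles often suffice for large motifs.

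# Appendix

## A Saddle-point twisting: Additional details

### A.1 Proof of Theorem 1

We compute the drift of $\log H$, bound it, and identify the target.

**The drift.** Differentiating under the integral gives
$$\partial_s\Lambda+\tfrac12\Delta\Lambda+\tfrac12|\nabla\Lambda|^2=0.$$
Put $\Phi=\Lambda+\log H$. By the implicit function theorem, $\lambda$ is smooth and $\nabla\lambda=-(I+A\Sigma A^\top)^{-1}A\Sigma$. The envelope theorem gives
$$\partial_s\Phi=\partial_s\Lambda,\qquad\nabla\Phi=m,\qquad\nabla^2\Phi=\Sigma-\Sigma A^\top(I+A\Sigma A^\top)^{-1}A\Sigma,$$
with the right-hand sides evaluated at $(\theta+A^\top\lambda,s)$. Therefore
$$\partial_s\Phi+\tfrac12\Delta\Phi+\tfrac12|\nabla\Phi|^2=-\kappa.$$
Also $0\preceq\nabla^2\Phi\preceq R^2I$, so (2) has a unique solution.

Let $P$ be the law of (1) started at $0$. Under $P$, Itô's formula gives
$$d\log H_s(\theta_s)=\nabla\log H_s\cdot dW_s-\tfrac12|\nabla\log H_s|^2ds-\kappa_s\,ds. \tag{5}$$

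**The bound.** Let $a_i$ be the singular values of $A$, and write $b=b(s)$. Since $\Sigma^2\preceq b\Sigma$ and $A\Sigma A^\top\preceq bAA^\top$,
$$0\le\kappa_s\le\frac b2\sum_{i=1}^k\frac{ba_i^2}{1+ba_i^2}.$$
The integral over $s\le L/R^2$ is at most $Lk/2$. For larger $s$ we have $ds=-L\,db/b^2$, so the remaining integral is at most
$$\frac L2\sum_i\int_0^{R^2}\frac{a_i^2\,db}{1+ba_i^2}=\frac L2\log\det(I+R^2AA^\top).$$
Together with $e(1+R^2)\le9R^2$, this proves the bounds on $w$.

**The target.** Choosing $\lambda=0$ shows that $H_s\le1$. By (5), the process
$$M_s=\frac{H_s(\theta_s)}{H_0(0)}\exp\Big(\int_0^s\kappa\Big)$$
is a bounded exponential martingale. By Girsanov's theorem, $M_\infty\,dP$ is the law of (2).

Now let $m=m(\theta,s)$. Convexity and the covariance bound give
$$\lambda\cdot Am\le\Lambda(\theta+A^\top\lambda,s)-\Lambda(\theta,s)\le\lambda\cdot Am+\tfrac12b(s)|\lambda|^2.$$
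Minimizing the lower bound, and taking $\lambda=y-Am$ in the upper bound, we obtain
$$-\tfrac12|y-Am|^2\le\log H_s(\theta)\le-\tfrac12(1-b(s))|y-Am|^2.$$
Under $P$, both $\theta_s/s$ and the martingale $m(\theta_s,s)$ converge almost surely to $X\sim p$. Hence $H_s(\theta_s)\to\ell(X)$, and $wM_\infty=\ell(X)/H_0(0)$. ∎

**Few expanding directions.** Write $2\kappa=\operatorname{tr}(\Sigma\Pi)$, where $\Pi=\Sigma^{1/2}A^\top(I+A\Sigma A^\top)^{-1}A\Sigma^{1/2}$. The matrix $\Pi$ has rank at most $k$, and $0\preceq\Pi\preceq\min\{1,L/s\}I$. Thus
$$2\kappa_s\le\min\{1,L/s\}\sum_{i\le k}\min\{R^2,L_i/s\}.$$
The right side integrates to $\sum_iL_i\big(2+\log(R^2L/L_i)\big)$, which proves the last claim of Section 3.3.

### A.2 Full statement and proof of Theorem 2

**Theorem 2.** *Let $p\in\mathcal P(L,R)$ and $0<\varepsilon\le1/2$. Put*
$$q=1+Lk\log(3R),\qquad B=3L\log(eR^2/t_0),\qquad D=|y-A\,\mathbb E_pX|.$$
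*There is a universal $c>0$ for which the following holds. Suppose*
$$\delta\le\min\Big\{\frac1R,\ \frac{c\varepsilon}{q\sqrt B}\Big\},\qquad\eta=\frac{c^2\varepsilon^2}{dq^2B}.$$
*Then Algorithm 1, with $O(R^2\log(2+D))$ gradient steps, returns a sample within total variation $\varepsilon$ of $\pi$. It uses at most $6(3R)^{Lk}$ trajectories in expectation, each with at most $B/\eta$ denoiser calls.*

*Proof.* We analyze the sampler with exact trajectories, then show that discretization changes the accepted mass by a small *relative* error.

**Smoothing.** Under a tilt of $p^0$ with precision $s$, the underlying $X$ follows a tilt of $p$ with precision $s'=s/(1+st_0)$. The tilted covariance of $p^0$ is therefore at most
$$\frac{t_0}{1+st_0}+\frac{b(s')}{(1+st_0)^2}\le\min\{R^2+1,\,L/s\}.$$
Apply Theorem 1 to $p^0$ and use $e(2+R^2)\le9R^2$. This gives
$$\int\ell\,dp^0\ge(3R)^{-Lk}e^{\min F}.$$

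**The saddle point.** We have $I\preceq\nabla^2F\preceq\beta I$ with $\beta=R^2+2$. The gradient error is at most $\delta R\le1$. A step of size $1/\beta$ therefore decreases $F$ by at least $(|\nabla F|^2-1)/(2\beta)$.

By strong convexity, the gap $g=F-\min F$ satisfies $|\nabla F|^2\ge2g$. So each step replaces $g$ by at most $(1-1/\beta)g+1/(2\beta)$. At $\lambda=0$ we have $g\le D^2/2$, and the stated number of steps gives $g\le1$.

**Exact trajectories.** Run (1) from $\theta_0=A^\top\lambda$. Then $x=t_0\theta_{1/t_0}$ has law proportional to $e^{\lambda\cdot Ax}p^0(dx)$. Let $a(x)$ be the acceptance probability in step 4. Completing the square shows that the accepted law is $\pi$, and that
$$\mathbb Ea=e^{-F(\lambda)}\int\ell\,dp^0\ge e^{-q}.$$

**Discretization.** Let $s_j$ be the grid points, $h_j$ the step lengths, and $J$ the number of steps. At most $L/\eta+1$ steps start below $L/R^2$. Each later full step multiplies $s$ by $1+\eta/L$. Hence $J\le B/\eta$.

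Along the exact process, $m_s=m(\theta_s,s)$ satisfies $dm_s=\Sigma\,dW_s$. On the $j$-th step, each coordinate of $m_s-m_{s_j}$ is thus sub-Gaussian with variance proxy $b(s_j)^2h_j$. Jensen's inequality over the coordinates gives
$$\mathbb E\exp\Big(\frac{|m_s-m_{s_j}|^2}{4d\,b(s_j)^2h_j}\Big)\le\sqrt2.$$

Let $\mathcal E$ be the integral of the squared difference between the exact and implemented drifts. Since $b(s_j)h_j\le\eta$,
$$\mathcal E\le2\delta^2B+2\sum_j\int_{s_j}^{s_{j+1}}|m_s-m_{s_j}|^2ds.$$
Jensen's inequality over steps and time now gives $\mathbb Ee^{\mathcal E/\nu}\le2$, where $\nu=8B(\delta^2+d\eta)$.

The implemented path law has density $Z=\exp(N-\mathcal E/2)$ with respect to the exact one, where $N$ is a martingale with quadratic variation $\mathcal E$. By Cauchy–Schwarz,
$$\mathbb Ee^{rN}\le(\mathbb Ee^{2r^2\mathcal E})^{1/2}\le\sqrt2\qquad\text{whenever }2r^2\nu\le1.$$
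So $\log Z$ is sub-exponential with scale $O(\sqrt\nu)$. Our parameters give $q\sqrt\nu\le4c\varepsilon$. Using $|Z-1|\le|\log Z|\,e^{|\log Z|}$, we conclude that
$$\|Z-1\|_q=O(q\sqrt\nu)\le\varepsilon/e$$
when $c$ is small enough.

**Acceptance.** Since $0\le a\le1$, Hölder's inequality gives
$$\mathbb E[a\,|Z-1|]\le\|Z-1\|_q(\mathbb Ea)^{1-1/q}\le\varepsilon\,\mathbb Ea.$$
The accepted laws therefore differ by at most $\varepsilon$ in total variation. The implemented acceptance probability is at least $e^{-q}/2\ge(3R)^{-Lk}/6$. ∎

## B Proof of Theorem 3

Call a possibly infinite measure *$L$-admissible* if each of its tilts with $s>0$ is normalizable and has covariance at most $(L/s)I$. This property is invariant under dilation. If $\mu$ is $L$-admissible, then the probability measure proportional to $e^{-L|x|^2/(2R^2)}\mu$ lies in $\mathcal P(L,R)$.

We use two standard facts. Marginals of log-concave functions are log-concave (Prékopa). An $s$-strongly log-concave law has covariance at most $I/s$, and its 1-Lipschitz functions are sub-Gaussian with variance proxy $1/s$.

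### B.1 Two lemmas on admissible measures

**Lemma 5.** *Let $2-k\le a_-\le0\le a_+$ and $L_0>1+\max\{a_+,|a_-|\}/k$. There is $\epsilon>0$ such that $e^{\chi(\log|u|)}du$ on $\mathbb R^k$ is $L_0$-admissible whenever $\chi'$ takes values in $[a_-,a_+]$ and is $\epsilon$-Lipschitz.*

*Proof.* By scaling we may take $s=1$. We first show that a pure power $|u|^a$, with $a\ge2-k$, is $(1+|a|/k)$-admissible.

Put $\alpha=(k+a)/2$, $\beta=k/2$ and $x=|\theta|^2/2$. In polar coordinates, the normalizer of the tilt is proportional to Kummer's function
$$M(x)=\sum_{j\ge0}\frac{(\alpha)_j}{(\beta)_j}\frac{x^j}{j!}.$$
With $g=M'/M$, the covariance has eigenvalues $g$ and $g+2xg'$.

Suppose $a\ge0$. Then $g=\mathbb E[(\alpha+N)/(\beta+N)]$, where the law of $N$ is proportional to the terms of the series. The ratio is nonincreasing in $N$, and $N$ increases stochastically with $x$. So $g\le\alpha/\beta=1+a/k$ and $g'\le0$.

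Suppose $a<0$. Euler's integral for $M$ gives $g=1-\mathbb E\omega$, where $\omega\in(0,1)$ has density proportional to
$$\omega^{\beta-\alpha-1}(1-\omega)^{\alpha-1}e^{-x\omega}.$$
Hence $1-g\le(\beta-\alpha)/\beta=|a|/k$. The variable $\xi=x\omega$ has density proportional to $\xi^{\beta-\alpha-1}e^{-\xi}(1-\xi/x)^{\alpha-1}$ on $(0,x)$. Since $\alpha\ge1$, it increases with $x$ in the likelihood-ratio order. So $x(1-g)$ is nondecreasing, that is, $xg'\le1-g$. Both eigenvalues are at most $2-g\le1+|a|/k$.

Now suppose the lemma fails along sequences $\epsilon_j\to0$, $\chi_j$ and $\theta_j$, normalized by $\chi_j(0)=0$.

If $\theta_j$ is bounded, then along a subsequence $\theta_j$ converges and $\chi_j$ tends to a linear function with slope in $[a_-,a_+]$. The densities are dominated by $|u|^{a_-}+|u|^{a_+}$. So the covariances converge to that of a tilted pure power, a contradiction.

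If $|\theta_j|\to\infty$, write $u=\theta_j+\xi$. The tilt is a standard Gaussian in $\xi$, multiplied by a factor lying between the two powers $(|u|/|\theta_j|)^{a_\pm}$. This factor tends to one pointwise, and it is bounded by a fixed polynomial in $|\xi|$ on $\{|u|\ge|\theta_j|/2\}$. The remaining region contributes $O(|\theta_j|^{k+2}e^{-|\theta_j|^2/8})$ to the moments of order at most two. So the covariances tend to $I$, again a contradiction. ∎

**Lemma 6.** *Let $\mu=f_z(u)\,du\,\nu(dz)$, where $\nu$ is log-concave on $\mathbb R^n$. Suppose that, for some $L_0\ge1$, $s_0>0$ and $\eta\le1$:*

*(a) every $f_z$ is $L_0$-admissible;*

*(b) $z\mapsto\log f_z(u)$ is $\eta\sqrt{s_0/n}$-Lipschitz for every $u$;*

*(c) for all $s\le s_0$, all $\theta$ and all affine functions $l$, the integral $\int l(u)^2f_z(u)e^{\theta\cdot u-s|u|^2/2}du$ varies over $z$ by a factor of at most $1+\eta$.*

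*Then $\mu$ is $(1+C\eta)L_0$-admissible, for a universal constant $C$.*

*Proof.* Fix a tilt. Let $\bar z$ be the mean of the tilted $\nu$, and let $\bar u$ be the mean of the tilted $f_{\bar z}$. Write $\mathbb E$ for expectation under their product. For a unit vector $(e_1,e_2)$, put
$$l=e_1\cdot(u-\bar u)+e_2\cdot(z-\bar z).$$
Then $\mathbb El^2\le L_0/s$. It suffices to bound the second moment of $l$ under the tilted $\mu$.

If $s\le s_0$, apply (c) to $l(\cdot,z)$ and to the constant $1$. This gives the bound $(1+\eta)^2L_0/s$.

If $s>s_0$, then (b) gives $|\log(f_z/f_{\bar z})|\le\eta Y$, where $Y=\sqrt{s/n}\,|z-\bar z|$ has universally bounded sub-Gaussian norm. The second moment is at most $\mathbb E[l^2e^{\eta Y}]/\mathbb Ee^{-\eta Y}$. The denominator is at least $e^{-\eta}$. By independence and Cauchy–Schwarz, the numerator equals
$$\mathbb E(e_1\cdot(u-\bar u))^2\;\mathbb Ee^{\eta Y}+\mathbb E\big[(e_2\cdot(z-\bar z))^2e^{\eta Y}\big]\le(1+C\eta)L_0/s.\qquad∎$$

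### B.2 The hard priors

Constants now depend on $k$ and $L$, and $R\to\infty$. Write $x=(u,z)$, with motif $u\in\mathbb R^k$ and scaffold $z\in\mathbb R^n$. Choose $n\asymp\log R$ such that
$$\tau:=\sqrt n\,(3/4)^{n/2}\asymp R^{5/2-\gamma(L)k},$$
and put $h=1/n$. Let $v$ be uniform on the unit sphere, and put $\zeta=v\cdot z/R$. The *cap* is $\{\zeta>1/2\}$.

The one-dimensional marginals of the unit sphere and ball have densities of order $\sqrt n(1-\zeta^2)^{(n-3)/2}$ and $\sqrt n(1-\zeta^2)^{(n-1)/2}$. This gives two facts.

- For fixed $z\ne0$, the probability over $v$ that $v\cdot z\ge(\frac12-h)|z|$ is $O(\tau)$.
- For $z$ uniform in the ball of radius $R$, the density of $\zeta$ on $[\frac12,\frac12+2h]$ is $\Omega(\tau)$.

We construct measures $\mu_v=f_z(u)\mathbf 1_{|z|\le R}\,du\,dz$ in which $f_z$ equals a fixed function $f_*$ outside the cap. The reference measure $\mu_*$ uses $f_*$ on the whole ball. The priors $p_v$ and $p_*$ are obtained by multiplying by $e^{-L|x|^2/(2R^2)}$ and normalizing. On the ball, this changes the weight of $z$ by a bounded factor.

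For some $r\le R/\log^3R$ and $s_0\asymp r^{-2}$, we verify three properties.

- **(P1)** $\mu_v$ and $\mu_*$ are $L$-admissible.
- **(P2)** Given $y=0$, the posterior probability of the cap tends to one.
- **(P3)** Under any tilt, the mass of $f_z$ is at most $R^{O(1)}$ times that of $f_*$. If $s\le s_0$, it is at most twice that of $f_*$.

For (P2), note that the observation and the Gaussian factor together weight $u$ by $e^{-\beta|u|^2/2}$, with $\beta\in[\frac12,2]$.

**First construction, for $L\ge5/4$.** Choose $L'<L$ and set
$$a_+=(L'-1)k,\qquad a_-=-\min\{a_+,\,k-2\}.$$
If $L'$ is close enough to $L$, then $a_+-a_-\ge\gamma(L)k-2.1$. Fix $L_0\in(L',L)$ and put $r=R/\log^3R$.

Let $\psi$ vanish on $[\log r,\infty)$. Let its derivative be the trapezoid of height one supported on $[0,\log r]$, with small constant slopes. Let $a(\zeta)$ equal $a_+$ for $\zeta\le\frac12$, equal $a_-$ for $\zeta\ge\frac12+h$, and be linear in between. Define
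$$f_z(u)=\exp\big(a(\zeta)\,\psi(\log|u|)\big)\asymp\Big(\frac{\min\{\max\{|u|,1\},r\}}{r}\Big)^{a(\zeta)}.$$
So the motif density has a valley at the origin outside the cap, and a peak there deep inside it.

We check the conditions of Lemma 6, with $\eta$ a small constant.

- Condition (a) follows from Lemma 5.
- For (b), the Lipschitz constant is $O(\log^2R/R)$, while $\sqrt{s_0/n}\asymp\log^{5/2}R/R$.
- For (c), we have $|f_z-1|\le(r/|u|)^{k-2}\mathbf 1_{|u|\le r}$, so $\int|f_z-1|=O(r^k)$. Any Gaussian density $\phi$ with covariance $I/s$ satisfies $\sup l^2\phi=O(s^{k/2})\int l^2\phi$. Replacing $f_z$ by $1$ therefore changes the integral in (c) by a relative amount $O((r^2s)^{k/2})$. This is small once $s_0r^2$ is a small constant.

This proves (P1). It also proves (P3), because $f_z/f_*\le r^{a_+-a_-}$.

For (P2), the posterior weight of $z$ is of order $r^{-a(\zeta)}$. Using the slab $\frac12+h\le\zeta\le\frac12+2h$, the odds of the cap are
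$$\Omega(h\tau r^{a_+-a_-})\ge R^{0.4-o(1)}.$$

**Second construction, for $1<L<5/4$.** Put $r^2=R/\log^2R$ and
$$S(z)=r^2-(r^2-1)\big((\zeta-\tfrac12)_+/h\big)^2.$$
Let $f_z=\mathcal N(0,S(z)I_k)$ when $\zeta\le\frac12+h$, and let $f_z=0$ otherwise. The scaffold is supported on a convex set $\Omega_v$. On this set $S$ is concave, $S\ge1$, and both $|\nabla S|$ and $\|\nabla^2S\|$ are $o(1)$.

The density of $\mu_v*\mathcal N(0,tI)$ at $(u,z)$ is proportional to
$$\int_{\Omega_v}\exp\Big(-\frac{|u|^2}{2(S(z')+t)}+\varphi(z')-\frac{|z-z'|^2}{2t}\Big)dz',\qquad\varphi=-\frac k2\log(S+t).$$
The first term in the exponent is jointly concave, because $S$ is concave. Since $(S+t)^2\ge4t$,
$$\nabla^2\varphi\preceq\frac k{2t}\Big(\frac{|\nabla S|^2}4+\|\nabla^2S\|\Big)I\preceq\frac{1-1/L}{t}I$$
for large $R$. Subtracting $(L-1)|z|^2/(2t)$ therefore makes the whole exponent concave in $(u,z,z')$.

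By Prékopa's theorem, the smoothed log-density has Hessian at most $(L-1)I/t$. The denoiser's Jacobian is $I$ plus $t$ times this Hessian, so $\mu_v$ is $L$-admissible. The measure $\mu_*$ is log-concave, and (P1) follows.

The ratio in (P3) is at most $((r^2+t)/(1+t))^{k/2}$ with $t=1/s$, which gives both bounds.

For (P2), the posterior weight of $z$ is of order $S(z)^{-k/2}$. The layer $\{S\le2\}$ has width at least $h/(2r^2)$ in $\zeta$. So the odds of the cap are
$$\Omega(h\tau r^{k-2})\ge R^{3/2-o(1)}.$$

### B.3 Denoiser calls do not find the cap

Fix a call. It corresponds to a tilt of $\mu_v$ and $\mu_*$ with some $s>0$. Let $T_v$ be the total variation distance between the two tilts. Let $\nu$ be the scaffold marginal of the tilted $\mu_*$, with mean $\bar z$. This marginal is $s$-strongly log-concave and does not depend on $v$.

If $s\le s_0$, then (P3) gives $T_v\le3\nu(\mathrm{cap})$, whose mean over $v$ is $O(\tau)$.

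If $s>s_0$, then $v\cdot\bar z/R\le\frac12-h$ except with probability $O(\tau)$. In that case (P3) and concentration give
$$T_v\le R^{O(1)}e^{-sh^2R^2/2}\le e^{-\Omega(\log^4R)}.$$
So $\mathbb E_vT_v=O(\tau)$ for every call.

Two laws with covariances at most $bI$ and total variation distance $T\le\frac12$ have means within $4\sqrt{bT}$. Indeed, a maximal coupling gives $|m-m'|\le T|m-m'|+2\sqrt{bT}$. By Markov's inequality, the exact answer for $p_*$ is thus a $\delta$-accurate answer for $p_v$, except with probability $O(\tau/\delta^2)$ over $v$.

Define the denoiser for $p_v$ to return this reference answer whenever it is $\delta$-accurate, and the exact answer otherwise.

Suppose an algorithm makes at most $N$ calls in expectation on every instance. Stop it after $8N$ calls. Say that it *succeeds* if it outputs a scaffold $z\ne0$ with $v\cdot z\ge(\frac12-h)|z|$.

By (P2), and because the final noise has norm $o(hR)$ with high probability, a sample from $\pi$ succeeds with probability $1-o(1)$. The stopped algorithm therefore succeeds with probability at least $\frac34-\frac18-o(1)$.

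On the other hand, its run coincides with the run on $p_*$, except with probability $O(N\tau/\delta^2)$. The run on $p_*$ is independent of $v$, so it succeeds with probability $O(\tau)$. Hence $N=\Omega(\delta^2/\tau)$, which exceeds $\delta^2R^{\gamma(L)k-3}$ for large $R$. ∎

## C Proof of Theorem 4

**The prior.** Let $G:\{\pm1\}^n\to\{\pm1\}^n$ be one-way. Length-preserving one-way functions exist if any do. Let $r$ be a large polynomial in $n$, and let $z$ be uniform on $[-n^2r,n^2r]^n$. Put
$$g_i(z)=G_i(\operatorname{sign}z)\,\min\big\{1,\ \min_l|z_l|/r\big\}.$$
Each $g_i$ is $1/r$-Lipschitz, and $g(z)=G(\operatorname{sign}z)$ with probability at least $1-1/n$.

The motif has $k=n^8$ coordinates $u_{ij}$, with $i\le n$ and $j\le n^7$. Its conditional density is
$$f_z(u)=\prod_{i,j}\mathcal N(u_{ij};0,1)\,\big(1+n^{-3}g_i(z)\sin(nu_{ij})\big).$$
The prior $p$ is the law of $n\cdot(u,z)$. We argue before this dilation, so the observation noise has standard deviation $1/n$.

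**Admissibility.** Apply Lemma 6 with $L_0=s_0=1$.

- Condition (a) holds because each factor of $f_z$ is log-concave for large $n$.
- In (b), the Lipschitz constant is at most $2kn^{-3}/r$.
- For (c), expand the product of sines into complex exponentials. An isotropic Gaussian $u$ with coordinate variance at least $\frac12$ satisfies $|\mathbb E[l(u)^2e^{i\xi\cdot u}]|\le Ce^{-|\xi|^2/8}\,\mathbb El(u)^2$. The terms that depend on $z$ therefore have total relative size at most $C[(1+e^{-n^2/8})^k-1]$.

So $p$ is $(1+d^{-c})$-admissible when $r$ is a large enough polynomial.

Under any tilt and given $z$, the motif coordinates are independent. Each has density within a factor of two of a Gaussian that does not depend on $z$ and has variance $1/(1+s)$. As $z$ is bounded, all tilted covariances are at most $R^2I$ for some polynomial $R$. We take $R$ larger than the diameter of the scaffold's support.

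**Evaluating the denoiser.** Given $z$, the tilted normalizer $Z_z$ and the tilted mean of $u$ have closed forms. Sample $z$ from the tilted uniform law, which is a product measure, and weight it by $Z_z/Z_{\bar z}$.

By the proof of Lemma 6, these weights have bounded moments and mean bounded away from zero. The vectors $z-\bar z$ and $\mathbb E[u\mid z]-\bar u$ have fourth moments at most $\mathrm{poly}(d)\,b(s)^2$. By Chebyshev's inequality, self-normalized importance sampling is $\delta$-accurate with high probability after $\mathrm{poly}(d,1/\delta)$ draws.

**Hardness.** For a standard normal $\xi$,
$$\mathbb E[\sin(ny_{ij})\mid z]=e^{-(1+t_0)/2}\,n^{-3}g_i(z)\,\mathbb E\sin^2(n\xi).$$
By Hoeffding's inequality, the signs of the sums $\sum_j\sin(ny_{ij})$ recover $G(\operatorname{sign}z)$ with probability $1-O(1/n)$.

Let $z'$ be the scaffold of an exact posterior sample. Up to the final noise, $(z',y)$ has the same law as $(z,y)$, and that noise changes a sign with probability $o(1)$. Hence $G(\operatorname{sign}z')=G(\operatorname{sign}z)$ with probability $1-o(1)$.

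Given a challenge $G(x)$ with $x$ uniform, generate $y$ using $g=G(x)$. The pair $(G(x),y)$ is within total variation $1/n$ of the pair $(G(\operatorname{sign}z),y)$ under the model. A polynomial-time sampler with expected error at most $1/2$ would therefore invert $G$ with probability at least $1/2-o(1)$. This contradicts one-wayness. ∎
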